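\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\zRR}{z_{\mathrm{RR}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Logarithmic Separations\\ between LZ77 and LZRR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LZRR is a greedy parsing that, unlike LZ77, may also copy from the right, as long as its references
stay acyclic. Fujie proved that on strings of length $n$ either parsing can have $\Theta(\log n)$
times as many phrases as the other. We give a shorter proof. For the direction in which LZRR is
larger, we construct strings, over an alphabet of size $\Theta(\sqrt n)$, on which greediness alone
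forces the phrase boundaries that we count. No analysis of suffix order or source selection is
needed, so this separation, previously known for the original tie-breaking rule, holds for every
rule. Reversing the same strings gives the other direction. We also give a short self-contained
proof that LZRR parses the Fibonacci word $F_k$, $k\ge8$, into five phrases.
\end{abstract}

\section{Introduction}

Dictionary compressors shorten a text by replacing repeated substrings with pointers. The standard
example is LZ77~\cite{ZL77}, which scans the text and always takes the longest phrase that also
starts earlier. Its number of phrases on a string $T$, written $z(T)$, is a common yardstick for
repetitive data.

In a bidirectional macro scheme (BMS), pointers may go in both directions but must not form a
cycle~\cite{SS82}. The minimum number $b(T)$ of phrases in such a scheme is NP-hard to compute, and
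$b(T)\le z(T)=O(b(T)\log|T|)$~\cite{NOP21}. Nishimoto and Tabei~\cite{NT22} proposed LZRR, which
builds a BMS greedily. Several sources may offer an equally long phrase, and the choice among them
affects which later copies are allowed. Let $\zRR^\tau(T)$ be the number of phrases when a rule
$\tau$ makes this choice. The original rule of~\cite{NT22} is based on the suffix array.

It is known that $\zRR^\tau(T)\le z(T^R)$ for the reversal $T^R$ of $T$~\cite{NT22}, so $z$ and
$\zRR^\tau$ differ by at most a logarithmic factor. Fujie~\cite{Fujie26} showed that this factor is
attained in both directions: by Fibonacci words in favor of LZRR, and, under the original rule, by
strings based on bit reversal in favor of LZ77. A separation of the second kind that does not depend
on the rule was left open there.

We prove both separations for every rule $\tau$. Below, $n$ is the length of the string.
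\begin{itemize}
\item \textbf{LZRR can win by a logarithmic factor.} For $k\ge8$, the Fibonacci word $F_k$ has
$\zRR^\tau(F_k)=5$ and $z(F_k)/\zRR^\tau(F_k)=\Theta(\log n)$ (Theorem~\ref{thm:fib}).
\item \textbf{LZ77 can win by a logarithmic factor.} There are strings $S_h$, over alphabets of size
$\Theta(\sqrt n)$, with $z(S_h)=O(\sqrt n)$, $\zRR^\tau(S_h)=\Omega(\sqrt n\log n)$ and
$\zRR^\tau(S_h)/z(S_h)=\Theta(\log n)$ (Theorem~\ref{thm:sep}).
\end{itemize}
On the reversals $S_h^R$ it is LZRR that wins by a logarithmic factor. A reader who wants only the
two worst-case ratios can therefore skip Section~\ref{sec:fib}.

The proof of the second separation in~\cite{Fujie26} uses binary expansions to locate a system of
intervals and all their occurrences. It then compares suffixes lexicographically to restrict the
sources that the rule selects, and derives reachability relations from these restrictions. We replace
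these steps by one induction on phrase boundaries (Lemma~\ref{lem:turns}), which never asks which
source was selected. The strings are arranged so that each relevant phrase, by its extent alone,
contains two characters that confine its source to a small set of blocks. For Fibonacci words, a
letter count replaces the occurrence theorem of Guo and Kishi~\cite{GK25} used in~\cite{Fujie26}, and
one divisibility observation replaces the analysis of a rotation.

Several ingredients come from earlier work. Blocks defined by thresholds and sorted by the trailing
zeros of their indices are due to Shibata and Fujie~\cite{SF26}; see also Bille et
al.~\cite{BGJ26}. We use them in the form given in~\cite{Fujie26}, with a new sequence of thresholds.
From~\cite{Fujie26} we also take the idea of finding a set of positions that references cannot leave,
and the five Fibonacci phrases with their sources. The side changes that we count are the
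alternations in Wilber's lower bound for search trees~\cite{Wilber89}. The letter count identifies a
singular word in the sense of Wen and Wen~\cite{WW93}. Since $S_h$ is not Fujie's family,
Appendix~\ref{app:bitrev} briefly recovers the bounds for that family too. Nothing else depends on
the appendix.

\section{Preliminaries}

\subsection{Strings and bidirectional macro schemes}
Positions start at $0$. A \emph{parsing} cuts a string into nonempty phrases. A phrase is either a
single \emph{explicit} character or a \emph{copy} of another occurrence of the same substring, its
\emph{source}, which may overlap it. A copy of length $\ell$ at $p$ with source at $q$ has the
\emph{edges} $p+j\to q+j$ for $0\le j<\ell$. The parsing is a BMS if its edges form no directed
cycle. Mirroring a BMS shows that $b(T^R)=b(T)$.

\subsection{LZ77}
LZ77 repeatedly takes the longest copy whose source starts to the left of the current position, or an
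explicit character if there is none. We quote two standard facts~\cite{NOP21}. First, no parsing
whose sources all start to the left of their phrases has fewer than $z(T)$ phrases. Second,
$z(T)=O(b(T)\log n)$ for $n=|T|\ge2$. The second fact is used only to show that the separations are
tight.

\subsection{LZRR}
Call a copy at the current position \emph{valid} if its edges, together with those of the preceding
phrases, form no cycle. LZRR works from left to right and takes a longest valid copy, or an explicit
character if there is none. A \emph{tie-breaking rule} $\tau$ is any way of choosing among the
longest valid copies. The next two lemmas are known~\cite{NT22,Fujie26}; we include their proofs.

\begin{lemma}\label{lem:right}
A copy whose source starts to the right of the current position is valid.
\end{lemma}
\begin{proof}
Every new edge ends beyond the current position. The only edges that start there are new ones, and
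these all point right. So no cycle contains a new edge.
\end{proof}

\subsection{Upper bounds on the ratios}
\begin{lemma}\label{lem:upper}
For every rule $\tau$ and string $T$ of length $n\ge2$, we have $\zRR^\tau(T)\le z(T^R)$, and both
$z(T)/\zRR^\tau(T)$ and $\zRR^\tau(T)/z(T)$ are $O(\log n)$.
\end{lemma}
\begin{proof}
The mirrored LZ77 parsing of $T^R$ cuts $T$ into $z(T^R)$ pieces, each of which is one character or
occurs again further right. By Lemma~\ref{lem:right}, an LZRR phrase that starts in a piece covers the
rest of it. So at most one phrase starts in each piece. Now $z(T)$ and $\zRR^\tau(T)$ both lie between
$b(T)$ and $\max\{z(T),z(T^R)\}=O(b(T)\log n)$.
\end{proof}

\section{When LZRR Needs Fewer Phrases}\label{sec:fib}

Let $F_1=b$, $F_2=a$ and $F_j=F_{j-1}F_{j-2}$. Fix $k\ge8$ and put $A=F_{k-4}$, $B=F_{k-5}$,
$\alpha=|A|\ge3$ and $\beta=|AB|\ge5$. Then $B$ is a prefix of $A$, the consecutive Fibonacci numbers
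$\alpha,\beta$ are coprime, and
\[
F_k=ABAABABA,\qquad n=|F_k|=2\alpha+3\beta .
\]
The words $F_jF_{j-1}$ and $F_{j-1}F_j$ differ only in that one ends in $ab$ and the other in $ba$.
This is clear for $j=2$, and increasing $j$ by one swaps the two words and prepends $F_j$ to both. So
there are words $C,D$ and letters $\{u,v\}=\{a,b\}$ with
\[
AB=Dvu,\qquad BA=Duv,\qquad A=Cuv .
\]

\begin{lemma}\label{lem:three}
The word $W=vuA$ occurs in $F_k$ exactly at $\beta-2$, $\alpha+2\beta-2$ and $\alpha+3\beta-2$.
\end{lemma}
\begin{proof}
The word $ABA$ ends with $W$ and occurs at $0$, $\alpha+\beta$ and $\alpha+2\beta$, which gives the
three occurrences. To exclude others, write $W=v(uCu)v$. The word $uCu$ has the length of $A$ but one
more $u$, so it does not occur in $AAA\cdots$. The words $AD$ and $AAD$ are prefixes of $AAA\cdots$,
and $F_k$ contains $AD$, $AAD$, $AD$ at positions $0$, $\beta$, $\alpha+2\beta$, respectively. Hence
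$uCu$ cannot start in $[0,\beta-2]$, $[\beta,\alpha+2\beta-2]$ or $[\alpha+2\beta,\alpha+3\beta-2]$.
If a letter is to follow it, only the starts $\beta-1$, $\alpha+2\beta-1$ and $\alpha+3\beta-1$
remain.
\end{proof}

\begin{theorem}\label{thm:fib}
For $k\ge8$ and every rule $\tau$, we have $\zRR^\tau(F_k)=5$ and
$z(F_k)/\zRR^\tau(F_k)=\Theta(\log n)$.
\end{theorem}
\begin{proof}
We show that the phrases are $ABAD,\ W,\ D,\ u,\ v$.

\emph{First phrase.} The text reads $ABADvu$ at $0$ and $ABADuv$ at $\alpha+\beta$, so this source
gives the valid copy $ABAD$ and no more. As $ABAD$ contains $W$ at offset $\beta-2$,
Lemma~\ref{lem:three} leaves only one other possible source, $\alpha+2\beta$. There only $ABA$
remains, which is too short.

\emph{Second phrase.} We are now at the second occurrence of $W$. The first phrase points from the
first occurrence to this one, so copying back would close a cycle. The third occurrence is a valid
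source and ends the text. Thus the phrase is $W$, and its edges add $\beta$ to the position.

\emph{Remaining phrases.} The rest of the text is $BA=Duv$, and $AB=Dvu$ starts $\alpha$ positions
earlier. Copying $D$ from there creates $\beta-2$ edges that subtract $\alpha$. Neither these edges
nor those of $W$ enter the first phrase. A cycle would thus consist of $i$ steps $+\beta$ and $j$
steps $-\alpha$, with $i\beta=j\alpha$ and $0<j<\beta$, contrary to coprimality. So the copy is valid,
and the third phrase covers $D$. Edges preserve letters, so each of $a$ and $b$ must be explicit
somewhere. Therefore the last two positions are both explicit.

For the ratio, apply Lemma~\ref{lem:three} to the prefixes $F_j$ of $F_k$ with even $j\ge8$. Each of
the disjoint intervals $[\,|F_{j-3}|-2,\,|F_{j-2}|)$ is the leftmost occurrence of a word, so it
contains the start of an LZ77 phrase. This gives the known bound $z(F_k)=\Omega(k)=\Omega(\log n)$.
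Lemma~\ref{lem:upper} gives the upper bound.
\end{proof}

\section{When LZ77 Needs Fewer Phrases}\label{sec:sep}

We define an ordering $L_k$ of the numbers $\frac12,\frac32,\ldots,2^k-\frac12$. Start with
$L_0=(\frac12)$. Given $L_k$, cut it into maximal increasing runs $R_1,\ldots,R_t$ and concatenate
\begin{equation}\label{eq:rec}
L_{k+1}=(2^k-R_1)(2^k+R_1)\ \cdots\ (2^k-R_t)(2^k+R_t),
\end{equation}
where the arithmetic is entrywise. For example,
\[
L_1=(\tfrac12,\tfrac32),\qquad L_2=(\tfrac32,\tfrac12,\tfrac52,\tfrac72),\qquad
L_3=(\tfrac52,\tfrac{11}2,\tfrac72,\tfrac32,\tfrac12,\tfrac92,\tfrac{13}2,\tfrac{15}2).
\]

Let $h\ge1$ and $m=2^h$. The \emph{thresholds} $\theta_0,\ldots,\theta_{2m-1}$ are the sequence $L_h$
written twice. For each integer $0\le x\le m$, define a block $B_x$ over distinct symbols
$a_i,b_i,\$_x$ by
\[
B_x[i]=\begin{cases}a_i&\text{if }\theta_i<x,\\ b_i&\text{if }\theta_i>x\end{cases}
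\quad(0\le i<2m),\qquad B_x[2m]=\$_x .
\]
The \emph{level} of $x$ is the largest $k\le h$ such that $2^k$ divides $x$. The string $S_h$ lists
the blocks by increasing level, and by increasing index within a level. Thus
$S_3=B_1B_3B_5B_7B_2B_6B_4B_0B_8$. The length of $S_h$ is $n=(m+1)(2m+1)$, and it has $5m+1$
distinct symbols.

\begin{theorem}\label{thm:sep}
For every $h\ge1$ and every rule $\tau$,
\[
\text{\textup{(i)}}\quad z(S_h)<10m,\qquad\qquad\text{\textup{(ii)}}\quad \zRR^\tau(S_h)>mh/2 .
\]
Consequently, both $\zRR^\tau(S_h)/z(S_h)$ and $z(S_h^R)/\zRR^\tau(S_h^R)$ are $\Theta(\log n)$.
\end{theorem}

The delimiters $\$_x$ are unique, and every other symbol determines its offset in a block. So in any
parsing the delimiters are explicit, and the source of a copy occupies the same offsets in another
block. Moreover,
\begin{equation}\label{eq:agree}
B_x[i]=B_y[i]\iff x\text{ and }y\text{ lie on the same side of }\theta_i\qquad(0\le i<2m).
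\end{equation}

Let $x$ have level $k<h$. Call an offset $i$ \emph{near} $x$ if $\theta_i$ lies in the interval
$J_x=(x-2^k,x+2^k)$. Every integer $y\ne x$ in $J_x$ has a smaller level, and $J_y$ is contained in the
half of $J_x$ that contains $y$. List the offsets near $x$ in increasing order, and cut the list into
maximal \emph{groups} whose thresholds lie on one side of $x$. The first offset of each group, except
the first group, is a \emph{turn} of $x$. For example, for $h=3$ and $x=4$ the groups begin with
$\{0\},\{1\},\{2,3,4\},\{5,6,7\}$, and the turns below $8$ are $1,2,5$.

\begin{property}\label{prop:groups}
Let $x$ have level $k<h$.
\begin{enumerate}
\item[\textup{(a)}] Within a group, $|\theta_i-x|$ increases.
\item[\textup{(b)}] If $l$ ends a group and $r$ begins the next group on the same side of $x$, then
$|\theta_r-x|\le|\theta_l-x|$.
\item[\textup{(c)}] At least $2^k-1$ turns of $x$ are smaller than $m$, and some turn is at least $m$.
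\end{enumerate}
\end{property}
\begin{proof}
The entries of $L_{j+1}$ above $2^j$ form a translate of $L_j$, and those below form a reflection of
it. By iteration, the entries of $L_h$ in $J_x$ form a translate or a reflection of $L_{k+1}$. So, up
to a common sign, the values $\theta_i-x$ at the offsets near $x$ are
\[
(-R_1)(R_1)\cdots(-R_t)(R_t)\quad(-R_1)(R_1)\cdots(-R_t)(R_t),
\]
where $R_1,\ldots,R_t$ are the runs of $L_k$, and each bracket is a group. This gives (a). Part (b)
holds because the runs are maximal and, by~\eqref{eq:rec}, the first entry of $L_k$ is at most its
last. For (c), there are $2t-1$ turns below $m$ and $2t$ others. Here $2t\ge2^k$, since for $k\ge1$
every entry of $L_k$ below $2^{k-1}$ begins a run.
\end{proof}

\begin{lemma}\label{lem:turns}
Let $x$ have level $k<h$. Under every rule $\tau$, the offsets below $m$ at which an LZRR phrase of
$B_x$ starts are exactly $0$ and the turns of $x$ below $m$.
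\end{lemma}
\begin{proof}
We use induction on $k$ and follow the phrases of $B_x$ from offset $0$. Let a phrase $P$ start at an
offset $s<m$ that is $0$ or a turn, and let $c$ be the next turn. The offsets near $x$ in $[s,c)$ form
one group. By symmetry, assume that its thresholds are below $x$. Then $B_x$ agrees on $[s,c)$ with
$B_{x+2^k}$, which has a higher level and so lies to the right. By Lemma~\ref{lem:right}, $P$ covers
$[s,c)$. It remains to show that if $c<m$, then $P$ does not contain $c$.

Suppose that it does. Let $l\ge s$ be the last offset near $x$ before $c$, and let $r$ be the first
turn after $c$. By Property~\ref{prop:groups}(b),
\[
l<c<r\qquad\text{and}\qquad\theta_l\le\theta_r<x<\theta_c .
\]
Let $Y\subset J_x$ be the set of integers between $\theta_l$ and $\theta_c$, so $x\in Y$. We claim
that for each $y\in Y$, the phrase $Q$ containing offset $c$ of $B_y$ is copied from a block with
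index in $Y$.

\emph{Case 1: $Q$ contains $l$.} This includes $y=x$. Having at least two characters, $Q$ is a copy.
Its source block agrees with $B_y$ at $l$ and $c$, so its index is in $Y$ by~\eqref{eq:agree}.

\emph{Case 2: $Q$ starts in $(l,c]$.} Then $y\ne x$, so by induction $Q$ starts at a turn of $y$.
Offsets near $y$ are near $x$, and the only offset near $x$ in $(l,c]$ is $c$. Hence $Q$ starts at $c$
and $\theta_c\in J_y$, which gives $x<y<\theta_c$. By Property~\ref{prop:groups}(a), no offset in
$[c,r]$ has its threshold strictly between $x$ and $\theta_c$. So $B_y$ agrees on $[c,r]$ with $B_x$,
which lies to its right. By Lemma~\ref{lem:right}, $Q$ is a copy that contains $r$. Its source block
agrees with $B_y$ at $c$ and $r$, so its index lies between $\theta_r$ and $\theta_c$, and hence in
$Y$.

By the claim, each position at offset $c$ in a block $B_y$ with $y\in Y$ has an edge to another such
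position. These edges contain a cycle, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i) Two blocks whose indices differ by $d$ disagree at $2d$ offsets and at the delimiter. So the later
one can be parsed into $2d+1$ explicit characters and at most $2d+1$ copies from the earlier one.
Store $B_1$ explicitly. Use $d=2$ for the other odd indices, and $d=1$ for the even ones. Then
\[
z(S_h)\le(2m+1)+10\,(m/2-1)+6\,(m/2+1)<10m .
\]

(ii) Each level $k<h$ has $m/2^{k+1}$ blocks. By Lemma~\ref{lem:turns} and
Property~\ref{prop:groups}(c), each of them has at least $2^k$ phrases besides its delimiter. Summing
over the $h$ levels gives $\zRR^\tau(S_h)>mh/2$.

Finally, Lemma~\ref{lem:upper} gives $z(S_h^R)\ge\zRR^\tau(S_h)$ and $\zRR^\tau(S_h^R)\le z(S_h)$.
Therefore
\[
\frac{z(S_h^R)}{\zRR^\tau(S_h^R)}\ \ge\ \frac{\zRR^\tau(S_h)}{z(S_h)}\ >\ \frac h{20}
=\Omega(\log n),
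\]
and the same lemma bounds both ratios by $O(\log n)$.
\end{proof}

\section{Conclusion}

Under every tie-breaking rule, the worst-case ratio between the sizes of LZ77 and LZRR is
$\Theta(\log n)$ in each direction, and one family together with its reversals shows this. The family
still needs $\Theta(\sqrt n)$ symbols. We have not settled whether LZRR can lose a logarithmic factor
over a fixed alphabet, or whether it does so on the bit-reversal strings under every rule.

\section*{AI Disclosure}
This paper, including its proofs, was produced by Claude, an AI system. The proofs have not been
checked by machine.

\appendix
\section{The Bit-Reversal Strings under the Original Rule}\label{app:bitrev}

Fujie's string $T_h$, for $h\ge3$ and $m=2^h$, consists of blocks $B_0,\ldots,B_{m-1}$ as in
Section~\ref{sec:sep}, but with $m$ thresholds $\theta_i=\pi(i)+\frac12$, where $\pi$ reverses $h$-bit
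numbers. Indices decrease within a level, and the alphabet order has $a_i\prec b_i$ and
$\$_{m-1}\prec\cdots\prec\$_0$. Among the longest valid copies, the original rule prefers the source
whose suffix has the longest common prefix with the current suffix, and after that the one closest to
it in lexicographic rank. Write $\zRR$ for the resulting size. The following implies Theorem~4.1
of~\cite{Fujie26}, where the lower bound is $mh/2+1$. The first two steps of the proof follow that
paper, but its system of intervals is not needed.

\begin{proposition}
We have $z(T_h)\le6m-5$ and, under the original rule, $\zRR(T_h)\ge mh$.
\end{proposition}
\begin{proof}
No phrase of $B_y$ is copied from $B_{y'}$ if some block $B_x$ to the right of $B_y$ has its index
strictly between $y$ and $y'$. Indeed, $B_x$ offers a match at least as long by~\eqref{eq:agree}, and
all of it is valid by Lemma~\ref{lem:right}. It is also closer in rank, because the suffixes at a
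fixed offset decrease as the block index grows.

Let $x$ have level $k<h$, and let $c$ be near $x$ with $\theta_c<x$. For $\theta_c<y<x$, the block
$B_y$ precedes $B_x$. Its offset $c$ is therefore copied, by Lemma~\ref{lem:right}, and the source
index lies in $(\theta_c,x]$ by the previous paragraph. So copying offset $c$ of $B_x$ from a smaller
index would create a cycle. Symmetrically, if $\theta_c>x$, it cannot be copied from a larger index.

Hence no phrase of $B_x$ contains two offsets near $x$ with thresholds on opposite sides of $x$. The
offsets near $x$ are the $2^{k+1}$ numbers with prescribed lowest $h-k-1$ bits, and the next bit
determines the side. So the sides alternate, and $B_x$ has at least $2^{k+1}$ phrases. Each level
$k<h$ thus contributes at least $m$ phrases.

For LZ77, blocks at index distance $d$ now disagree at $d$ offsets and the delimiter. The parsing in
Theorem~\ref{thm:sep}(i), started from $B_{m-1}$, has at most $(m+1)+6(m/2-1)+4(m/2)=6m-5$ phrases.
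\end{proof}

\end{document}
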